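# Weighted Geometric Set Cover with Expansion: A Near-Linear Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider covering $n$ points in $\mathbb{R}^d$, for constant $d\ge2$, by a cheap subset of $m$ weighted fat objects of arbitrary sizes. A chosen object may grow by a $\delta$-fraction of its inradius, and the total weight must be within a factor $1+\varepsilon$ of the optimum without growth. For convex objects of constant fatness in the plane, Har-Peled and Lee solved this problem in $m^{O(1/(\varepsilon\delta)^2)}n$ time. For convex objects of constant fatness in $\mathbb{R}^d$, we give a deterministic algorithm with running time
$$O(\varepsilon^{-1}N\log N)+2^{O(\kappa)}N,\qquad N=n+m,\quad \kappa=1/(\varepsilon\delta)^{d-1}.$$

Without convexity we obtain $\kappa=1/(\varepsilon^{d-1}\delta^d)$. For balls we obtain $\kappa=(\varepsilon^{1-d}+\log(1/\delta))/\delta^{(d-1)/2}$.

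Finally, we show that in the first two bounds $\kappa$ cannot be replaced by $\kappa^{1-\gamma}$, for any constant $\gamma>0$, unless 3SAT on formulas of size $\ell$ can be solved in $2^{\ell^{1-\Omega(1)}}$ time. This holds even if one of $\varepsilon,\delta$ is a sufficiently small constant.

## 1 Introduction

In weighted set cover, one is given a set $P$ of $n$ elements and a family $\mathcal B$ of $m$ weighted sets, and seeks the lightest subfamily whose union contains $P$. The greedy algorithm gives an $O(\log n)$ approximation, and for general set systems this is essentially the best one can hope for [Fei98].

In the geometric version the elements are points and the sets are regions. The points might be clients, for instance, and the regions the ranges of candidate transmitters, each with its own price.

The approximability depends on the shapes. For weighted disks, quasi-uniform sampling gives a constant factor [Var10, CGKS12], and Mustafa *et al.* [MRR15] gave a quasi-polynomial approximation scheme. Li and Jin [LJ15] gave a PTAS for weighted unit disks, with running time $N^{O(1/\varepsilon^9)}$, where $N=n+m$. On the other hand, Chan and Grant [CG14] proved that even the unweighted problem is APX-hard for axis-parallel rectangles that are almost unit squares, and for unit balls in $\mathbb{R}^3$.

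A scheme for general fat objects therefore requires a relaxation. Har-Peled and Lee [HL08] let each object expand by $\delta$ times its inradius, and compare the result with the best cover without expansion. For convex $\alpha$-fat objects in the plane, their main theorem gives a $(1+\varepsilon)$-approximation in time
$$m^{O(\alpha^2/(\varepsilon^2\delta^2))}\,n .$$
We know of no faster algorithm for this problem. Kowalska and Pilipczuk [KP24] later showed that an analogous relaxation does not yield a PTAS for segments, unless P = NP. The closest recent algorithm is by Bhore *et al.* [BCM26]. It uses shifted quadtrees for a different problem, selecting fat convex objects to maximize the volume of their union, and takes $2^{O(1/\varepsilon^{2d})}m^{O(1)}$ time.

**Our results.** We solve the problem of Har-Peled and Lee deterministically, in any constant dimension $d\ge 2$, in $O(\varepsilon^{-1}N\log N)+2^{O(\kappa)}N$ time. The model is the real RAM customary for compressed quadtrees (see Section 2.1), and $\kappa$ is as follows.

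| Objects | $\kappa$ | In the plane, $\alpha=O(1)$ |
|---|---|---|
| $\alpha$-fat, convex | $\alpha^{2d-1}/(\varepsilon\delta)^{d-1}$ | $1/(\varepsilon\delta)$ |
| $\alpha$-fat, any shape | $\alpha^{d}/(\varepsilon^{d-1}\delta^{d})$ | $1/(\varepsilon\delta^2)$ |
| balls | $(\varepsilon^{1-d}+\log\frac1\delta)/\delta^{(d-1)/2}$ | $(\frac1\varepsilon+\log\frac1\delta)/\sqrt\delta$ |

**Fat objects.** The first two bounds are proved in Section 2. Both apply to convex objects, so in the plane the exponent is $\alpha^2\min(\alpha,1/\delta)/(\varepsilon\delta)$. For constant $\alpha$, this is the square root of the exponent in [HL08], and the base drops from $m$ to $2$. The running time is $O(N\log N)$ for fixed parameters, and in the plane it remains polynomial down to $\varepsilon\delta=1/\log N$.

We keep the framework of [HL08]: objects are cut by shifted grids [HM85, EJS05], and a dynamic program passes masks of covered area down a quadtree. The deterministic shifts are Chan's [Cha03]. Removing $m$ from the base only requires tabulating unions instead of subsets. The smaller exponent comes from two further steps.

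1. Each piece of an object is stored as low in the quadtree as possible. Small objects then enter a mask only near a few hyperplanes, which saves a factor $1/\varepsilon$.
2. A union of fat convex objects is described locally by a few Lipschitz functions of $d-1$ variables. Counting these, in the classical manner of Kolmogorov and Tikhomirov [KT59], saves a factor $1/\delta$.

**Balls.** In Section 3 we round balls so that their unions have even shorter descriptions. The square root of $\delta$ has the same origin as in the approximation of convex bodies [Dud74, Bro76].

**Lower bounds.** In Section 4 we assume that 3SAT on formulas of size $\ell$ has no $2^{\ell^{1-\Omega(1)}}$ time algorithm. Under this assumption, the powers of $1/\varepsilon$ and $1/\delta$ in the first two rows are optimal, for a suitable constant $\alpha$. In the convex case this holds already for unweighted axis-parallel boxes with sides in $[0.9,1.1]$. Polynomial dependence of $\kappa$ on $\alpha$ is also necessary. We do not determine the right power of $\alpha$, and we prove no lower bound for balls.

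The construction places box corners on diagonal hyperplanes, as Chan and Grant [CG14] do in the plane, and combines this with permutation routing on grids [ACG94]. For lower bounds on geometric approximation schemes without expansion, see [Mar07, CKO26].

## 2 An efficient scheme for fat objects

### 2.1 Preliminaries

Throughout, $\varepsilon,\delta\in(0,1]$, and hidden constants may depend on $d$. An *object* is a compact subset of $\mathbb{R}^d$ with non-empty interior. We write $\operatorname{Rad}(B)$ and $\operatorname{rad}(B)$ for the radii of the smallest ball containing $B$ and of the largest ball inside $B$. The object is *$\alpha$-fat* if $\operatorname{Rad}(B)\le\alpha\operatorname{rad}(B)$. Convexity is assumed only where stated.

**Definition 2.1** ([HL08]) A set $R\subseteq\mathcal B$ is a *$\delta$-cover* of $P$ if every point of $P$ is within distance $\delta\operatorname{rad}(B)$ of some $B\in R$.

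Weights are positive, and $w(R)$ is the total weight of $R$. We assume that $\mathcal B$ covers $P$, and let $\mathrm{opt}$ be a minimum weight cover without expansion.

We use a real RAM with the floor, logarithm and bit operations needed to build compressed quadtrees [Har11, Chapter 2]. Each input object comes with its smallest enclosing ball, and one can test in constant time whether it meets a given grid cell.

Fix a shift $\sigma\in\mathbb{R}^d$. A *cell* is a cube $\sigma+\lambda(z+[0,1)^d)$, where $z\in\mathbb Z^d$ and the side $\lambda$ is an integer power of two. Any two cells are nested or disjoint.

Each object has a *size* $s(B)$, which is a power of two with $s(B)\ge\operatorname{diam}(B)$. In this section $s(B)$ is the least power of two that is at least $2\operatorname{Rad}(B)$, so $s(B)<4\operatorname{Rad}(B)$. Lemmas 2.6–2.8, however, hold for any choice of sizes.

Let $t\ge2$ be a power of two, to be chosen later. The *pixels* of $B$ are the cells of side $s(B)/t$, and the *raster* $\widehat B$ is the union of the pixels that meet $B$. Thus $B\subseteq\widehat B$, and each point of $\widehat B$ is within distance $\sqrt d\,s(B)/t$ of $B$. The raster lies in a $2\times\dots\times2$ block of cells of side $s(B)$.

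**Definition 2.2** Let $0\le i<\lg t$. An *$i$-trace* of a cell $Q$ of side $\lambda$ is a set $Q\cap\bigcup_{B\in S}\widehat B$, where $S$ is a possibly empty set of input objects of size $2^i\lambda$. We let $H_i$ denote any number such that, for every shift, every cell has at most $2^{H_i}$ different $i$-traces.

A trace is a set of pixels, so one can always take
$$H_i=(t/2^i)^d. \tag{1}$$

### 2.2 Convex objects of a single size

For convex $\alpha$-fat objects, (1) can be improved. Let $K=\lceil6\sqrt d\,\alpha\rceil$ and $V=\{v\in\mathbb Z^d:\|v\|_\infty=K\}$, so that $|V|=O(\alpha^{d-1})$. For $v\in V$, define the convex cone
$$C_v=\{\lambda(v+e):\lambda\ge0,\ \|e\|_\infty\le1\}.$$

**Lemma 2.3** *Let $B$ be convex and $\alpha$-fat, and let $z\in B$. There is $v\in V$ such that $z+x\in B$ for all $x\in C_v$ with $\|x\|_\infty\le\operatorname{Rad}(B)/(6\sqrt d)$.*

*Proof:* Put $r=\operatorname{Rad}(B)$. Let $c$ be the center of a ball of radius $r/\alpha$ inside $B$. Let $y$ be a point of $B$ farthest from $z$, so $\|y-z\|\ge r$. By convexity, $B$ contains the ball of radius $r/(2\alpha)$ around $c'=(c+y)/2$. Since $y-z=2(c'-z)-(c-z)$, some $b\in\{c,c'\}$ has $\|b-z\|\ge r/3$. Hence $\xi=\|b-z\|_\infty$ lies in $[r/(3\sqrt d),2r]$.

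Round each coordinate of $K(b-z)/\xi$ to a nearest integer, obtaining $v\in V$. If $\|e\|_\infty\le1$, the distance from $z+(\xi/K)(v+e)$ to $b$ is at most
$$\sqrt d\cdot\frac{3\xi}{2K}\le\frac{r}{2\alpha}.$$
By convexity, $z+\lambda(v+e)\in B$ for $0\le\lambda\le\xi/K$.

Finally, if $x=\lambda(v+e)$ satisfies $\|x\|_\infty\le r/(6\sqrt d)\le\xi/2$, then $\lambda(K-1)\le\xi/2$, and so $\lambda\le\xi/K$. ∎

Call $X\subseteq\mathbb Z^d$ *$v$-closed* if it is closed under adding $v$ and each of $v\pm e_1,\dots,v\pm e_d$, where the $e_i$ are the unit vectors.

**Lemma 2.4** *For $v\in V$ and an integer $\tau\ge1$, the $v$-closed sets have $2^{O(K\tau^{d-1})}$ different intersections with $\{0,\dots,\tau-1\}^d$.*

*Proof:* By the symmetries of the cube, assume $v_1=K$. Every $x\in\{0,\dots,\tau-1\}^d$ can be written as $jv+(a,y)$, where
$$j=\lfloor x_1/K\rfloor<\tau,\qquad a\in\{0,\dots,K-1\},\qquad y\in Y=\{-2\tau,\dots,2\tau\}^{d-1}.$$
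For a $v$-closed set $X$, let $f_a(y)$ be the least $j\in\{0,\dots,\tau-1\}$ with $jv+(a,y)\in X$, or $\tau$ if there is none. By closure under $v$, we have $x\in X$ if and only if $j\ge f_a(y)$. So the $K$ functions $f_a$ determine the intersection.

By closure under $v\pm e_i$, the values of $f_a$ at adjacent points of $Y$ differ by at most one. Thus $f_a$ is determined by one value and by its increments along a fixed spanning tree of $Y$. This leaves at most $(\tau+1)3^{|Y|}$ choices for each $a$. ∎

**Lemma 2.5** *For convex $\alpha$-fat objects, one can take $H_i=O\big(\alpha^d(t/2^i)^{d-1}\big)$.*

*Proof:* Consider a cell $Q$, and objects whose size $s$ is $2^i$ times its side. Then $Q$ has $\tau=t/2^i$ pixels along each axis. Let $b$ be the least power of two that is at least $24\sqrt d$. If $\tau<b$, the claim follows from (1). Otherwise, split $Q$ into $b^d=O(1)$ equal cells. It suffices to count the restrictions of the traces to one such cell $W$. Its side is at most $s/(24\sqrt d)$, which is less than $\operatorname{Rad}(B)/(6\sqrt d)$ for every object $B$ of size $s$.

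Let $U$ be a union of objects of size $s$. For each $z\in U\cap W$, apply Lemma 2.3 to one of these objects that contains $z$. Let $Z_v$ be the set of points that receive the vector $v$. Then
$$U\cap W=\bigcup_{v\in V}(Z_v+C_v)\cap W .$$
Index all the pixels of $\mathbb{R}^d$ by $\mathbb Z^d$, and let $X_v$ be the set of pixels that meet $Z_v+C_v$. A pixel of $W$ belongs to the trace exactly when it belongs to some $X_v$.

The cone $C_v$ is closed under addition and contains $v$ and every $v\pm e_j$, so $X_v$ is $v$-closed. By Lemma 2.4, the number of possibilities inside $W$ is $2^{O(|V|K\tau^{d-1})}=2^{O(\alpha^d\tau^{d-1})}$. ∎

### 2.3 Combining all the sizes

Let $L$ be the least power of two with $L\ge1+d2^d/\varepsilon$, and let $D=L-1$, which is odd. Scale the input by a power of two so that $Ls(B)\le1$ for all objects. We try the $D$ shifts
$$\sigma_j=(j/D,\dots,j/D),\qquad j=0,\dots,D-1 .$$
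For a given shift, the *pieces* of $B$ are the non-empty intersections of $\widehat B$ with the cells of side $Ls(B)$. An object has at most $2^d$ pieces. Each piece inherits the size and the full weight of its object.

**Lemma 2.6** *For at least one shift, $P$ has a cover by pieces of total weight at most $(1+\varepsilon)w(\mathrm{opt})$.*

*Proof:* Fix $B$, and write $\lambda=Ls(B)=2^{-i}$ with $i\ge0$. A cell of side $\lambda$ meets $\widehat B$ only if it meets $B$. So if $B$ has several pieces under $\sigma_j$, then for some axis, the interval spanned by the projection of $B$ contains a number of the form $j/D+\lambda z$, with $z\in\mathbb Z$.

Two such numbers with $j\ne j'$ differ by
$$\frac\lambda D\big((j-j')2^i+(z-z')D\big).$$
The integer in parentheses is not zero, since $D$ is odd and does not divide $j-j'$. The two numbers are therefore at least $\lambda/D>s(B)$ apart, and each axis accounts for at most one shift.

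Hence the average number of pieces of $B$, over all the shifts, is at most $1+d2^d/D\le1+\varepsilon$. Multiply by $w(B)$ and sum over $B\in\mathrm{opt}$. ∎

Now fix a shift. The *home* of a piece of size $s$ is the smallest cell of side at least $s$ that contains it. The side of the home is between $s$ and $Ls$.

A *mask* of a cell $Q$ is a set $Q\cap\bigcup_{X\in S}X$, where $S$ is a possibly empty set of pieces whose homes contain $Q$ (or equal it). Pieces of arbitrarily many sizes can contribute to a mask, yet there are few masks.

**Lemma 2.7** *Every cell has at most $2^\mu$ masks, where*
$$\mu=1+8dL^{d-1}H_0+\sum_{0\le i<\lg t}H_i .$$

*Proof:* Let $Q$ have side $\lambda$. A piece whose home contains $Q$ has size $s\ge\lambda/L$. We count the possible contributions of three ranges of sizes, and multiply.

Note first that a piece of $B$ that meets a cell of side at most $s(B)$ agrees with $\widehat B$ on that cell. So, on a cell of side $s/2^i$, where $0\le i<\lg t$, a union of pieces of size $s$ is an $i$-trace.

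*Sizes $s\ge t\lambda$.* Here $Q$ lies in a single pixel, so each piece contains $Q$ or avoids it. All these sizes together contribute either $\emptyset$ or $Q$.

*Sizes $s=2^i\lambda$, with $0\le i<\lg t$.* Each such size contributes an $i$-trace of $Q$, for which there are at most $2^{H_i}$ choices.

*Sizes $\lambda/L\le s\le\lambda/2$.* Such a piece lies in no cell of side $\lambda/2$, as otherwise its home would be smaller than $Q$. So it is split by a hyperplane of the grid of side $\lambda/2$. The piece lies in a $2\times\dots\times2$ block of cells of side $s$. The hyperplane must pass through the middle of this block, and hence it touches every cell of the block.

At most $4d(\lambda/s)^{d-1}$ cells of side $s$ in $Q$ touch a hyperplane of that grid. In each of them, the contribution of size $s$ is a $0$-trace, and elsewhere it is empty. Summing over $\lambda/s=2,4,\dots,L$ gives at most $8dL^{d-1}$ cells, each with at most $2^{H_0}$ choices. ∎

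### 2.4 Computing the cover

For each shift, we compute a minimum weight cover of $P$ by pieces exactly.

The distinct homes form a forest under inclusion, with $O(m)$ nodes. Store each point of $P$ at the smallest home containing it, and let $P_Q$ be the set of points stored at $Q$. The forest and these sets can be read off a compressed quadtree of the homes and the points, in $O(N\log N)$ time [Har11, Chapter 2].

For a node $Q$ and a set $A$, let $c_Q(A)$ be the least weight of a set of pieces with home $Q$ whose union is $A$. To tabulate the finite values, start from $c_Q(\emptyset)=0$ and insert the pieces one at a time. When inserting $X$, each entry $A$ of the previous table offers the value $c_Q(A)+w(X)$ to the entry $A\cup X$. Every key of this table is a mask of $Q$.

For a mask $M$ of $Q$, let $F(Q,M)$ be the least weight of a set of pieces, with homes contained in $Q$, that covers $(P\cap Q)\setminus M$. The children of $Q$ are disjoint, they contain no point of $P_Q$, and every piece lies in its home. Therefore
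$$F(Q,M)=\min_{A\,:\,P_Q\subseteq M\cup A}\Big(c_Q(A)+\sum_{Q'\text{ child of }Q}F\big(Q',(M\cup A)\cap Q'\big)\Big), \tag{2}$$
where $A$ ranges over the keys of the table, and an empty minimum is $+\infty$. The set $(M\cup A)\cap Q'$ is a mask of $Q'$.

The optimal weight is the sum of $F(Q,\emptyset)$ over the roots. We evaluate (2) recursively with memoization, and recover the cover from back pointers. Only masks that actually arise are generated, so the counting of Section 2.2 is needed only in the analysis.

**Lemma 2.8** *Suppose each raster can be computed in $t^{O(1)}$ time. In*
$$O(\varepsilon^{-1}N\log N)+4^\mu(t/\varepsilon)^{O(1)}N$$
*time, one can compute $R\subseteq\mathcal B$ with $w(R)\le(1+\varepsilon)w(\mathrm{opt})$, such that each point of $P$ is within distance $\sqrt d\,s(B)/t$ of some $B\in R$.*

*Proof:* Take the lightest cover by pieces over all the shifts, and return the objects that own these pieces. The weight bound follows from Lemma 2.6. The distance bound holds because the rasters of these objects cover $P$.

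A mask of a cell of side $\lambda$ is a union of cells of side $\lambda/(Lt)$, so we store it as a vector of $(Lt)^d$ bits. A union, a restriction to a child (however small), a membership test, and a lookup in a trie each take $(Lt)^{O(1)}$ time.

By Lemma 2.7, inserting a piece into its table takes $O(2^\mu)$ such operations. At a node $Q$, the recursion examines at most $4^\mu$ pairs $(M,A)$. For each pair it performs a union, and $O(1)$ operations per child and per point of $P_Q$. Summing over the nodes and over the $D=O(1/\varepsilon)$ shifts gives the bound. ∎

We can now state the main result.

**Theorem 2.9** *Let $d\ge2$ be a constant. Let $P$ be a set of $n$ points in $\mathbb{R}^d$, covered by a set $\mathcal B$ of $m$ weighted $\alpha$-fat objects, and let $N=n+m$. For $\varepsilon,\delta\in(0,1]$, a $\delta$-cover of weight at most $(1+\varepsilon)w(\mathrm{opt})$ can be computed deterministically in*
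$$O(\varepsilon^{-1}N\log N)+2^{O(\kappa)}N$$
*time, where $\kappa=\alpha^d/(\varepsilon^{d-1}\delta^d)$. If the objects are convex, the same bound also holds with $\kappa=\alpha^{2d-1}/(\varepsilon\delta)^{d-1}$.*

*Proof:* Let $t$ be the least power of two that is at least $4\sqrt d\,\alpha/\delta$. Then
$$\sqrt d\,s(B)/t<\delta\operatorname{Rad}(B)/\alpha\le\delta\operatorname{rad}(B),$$
so Lemma 2.8 returns a $\delta$-cover.

In both cases the sum in Lemma 2.7 is geometric. By (1), $\mu=O(L^{d-1}t^d)$. For convex objects, Lemma 2.5 gives $\mu=O(\alpha^dL^{d-1}t^{d-1})$. Since $L=O(1/\varepsilon)$ and $t=O(\alpha/\delta)$, we have $\mu=O(\kappa)$, and the factor $(t/\varepsilon)^{O(1)}$ is absorbed by $2^{O(\kappa)}$. ∎

The first bound uses fatness only to compare $\operatorname{Rad}$ with $\operatorname{rad}$. If an object may expand by $\delta$ times its *diameter*, the same proof handles objects that are neither fat nor convex, with $\kappa=1/(\varepsilon^{d-1}\delta^d)$.

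## 3 A faster scheme for balls

We replace each ball $B$ by a slightly larger object $B^*$, chosen so that the new objects have few distinct unions. We then apply Lemma 2.8.

Let $B$ have center $c$ and radius $r$. The size of $B^*$ is the power of two $s$ with $4r\le s<8r$. We describe the construction for $s=1$, so that $1/8<r\le1/4$. Other sizes are handled by scaling.

Let $k=O(1/\sqrt\delta)$ be the least positive multiple of $64d$ with $k^2\ge16(32d+1)/\delta$. Let $\Lambda$ be the set of points of $k^{-1}\mathbb Z^d$ that have at least one coordinate equal to a multiple of $1/(64d)$. Define
$$\psi(x)=\begin{cases}\|x\|&\text{if }\|x\|\ge1/64,\\ 32\|x\|^2+1/128&\text{otherwise,}\end{cases}\qquad\quad \varphi_B(x)=r-\psi(x-c).$$
The function $\psi$ is $1$-Lipschitz, and $\psi(x)\ge\|x\|$. Moreover,
$$32\|x\|^2-\psi(x)=32\max(0,\|x\|-1/64)^2-1/128$$
is convex, and hence so is $\varphi_B(x)+32\|x\|^2$.

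For $g\in\Lambda$, put
$$r_B(g)=\big(\lceil k^2\varphi_B(g)\rceil+32d\big)/k^2 .$$
Let $B^*$ be the union of the balls with center $g$ and radius $r_B(g)$, over all $g\in\Lambda$ with $r_B(g)\ge0$.

**Lemma 3.1** *The object $B^*$ contains $B$, and lies in the ball of radius $(1+\delta/2)r$ around $c$.*

*Proof:* The second claim holds because
$$\|g-c\|+r_B(g)\le r+(32d+1)/k^2\le r+\delta/16<(1+\delta/2)r .$$

For the first claim, let $p=c+ru$, where $u$ is a unit vector. It suffices to find one ball of $B^*$ that contains both $c$ and $p$.

The segment $\{c+\lambda u:r/4\le\lambda\le3r/8\}$ is longer than $1/64$. So one of its points, $c+\lambda u$, has a coordinate that is a multiple of $1/(64d)$. Rounding the other coordinates gives a point $g=c+\lambda u+e\in\Lambda$, with $\|e\|\le\sqrt d/k<r/8$. Thus $1/64\le\|g-c\|\le r/2$, and
$$\varphi_B(g)=r-\|g-c\|\ge\|g-c\|.$$
So the ball at $g$ contains $c$.

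Apply the inequality $\sqrt{a^2+x}\le a+x/(2a)$ to $\|\lambda u+e\|$ and to $\|(r-\lambda)u-e\|$. The terms linear in $e$ cancel, and we get
$$\|g-c\|+\|p-g\|\le r+\frac{\|e\|^2}{2\lambda}+\frac{\|e\|^2}{2(r-\lambda)}\le r+\frac{32d}{k^2}.$$
Hence $\|p-g\|\le r_B(g)$. ∎

In particular, $\operatorname{diam}(B^*)\le3r<s$, so $s$ is a valid size. Also, $B^*$ is a union of $O(k^{d-1})$ balls.

**Lemma 3.2** *For the objects $B^*$, one can take $H_i=O(k^{d-1})$ for all $i$.*

*Proof:* An $i$-trace is a restriction of a $0$-trace of an enclosing cell, so we may assume $i=0$. Let $Q$ be a cell of side $1$, and let $Q'$ be the concentric cube of side $3$. Consider a non-empty set of objects $B^*$ of size $1$, each of which meets $Q$. They all lie in $Q'$.

Let $f$ be the maximum of their functions $\varphi_B$. Then $f$ is $1$-Lipschitz, $|f|=O(1)$ on $Q'$, and $f(x)+32\|x\|^2$ is convex. Rounding up commutes with taking a maximum. So the union of the objects, and with it the trace, is determined by the integers $\lceil k^2f(g)\rceil$, for $g\in\Lambda\cap Q'$.

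The set $\Lambda\cap Q'$ lies on $O(1)$ hyperplanes. It is thus a union of $O(k^{d-2})$ axis-parallel rows, each with $O(k)$ points at spacing $1/k$. Let $y_0,y_1,\dots$ be the integers along one row. The two properties of $f$ give
$$|y_{j+1}-y_j|\le k+1\qquad\text{and}\qquad y_{j+1}-2y_j+y_{j-1}\ge-66 .$$
Therefore $y_{j+1}-y_j+66j$ is a non-decreasing sequence of $O(k)$ integers in a fixed range of length $O(k)$. There are $2^{O(k)}$ such sequences, and $O(k^2)$ choices for $y_0$. Multiplying over the rows proves the claim. ∎

**Theorem 3.3** *If the objects are balls, Theorem 2.9 holds with $\kappa=\big(\varepsilon^{1-d}+\log(1/\delta)\big)/\delta^{(d-1)/2}$.*

*Proof:* Apply Lemma 2.8 to the objects $B^*$, with $t$ the least power of two that is at least $16\sqrt d/\delta$. Their rasters can be computed in $t^{O(1)}$ time. Since $B\subseteq B^*$, their optimal cover weighs at most $w(\mathrm{opt})$.

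As $\sqrt d\,s/t<\delta r/2$, Lemma 3.1 shows that the balls corresponding to the output form a $\delta$-cover. By Lemmas 2.7 and 3.2, $\mu=O\big(k^{d-1}(L^{d-1}+\lg t)\big)=O(\kappa)$. ∎

## 4 Lower bounds

### 4.1 Preliminaries

We use the following assumption.

**Hypothesis 4.1** *There is no constant $\gamma>0$ for which 3SAT on formulas of size $\ell$ can be decided in $2^{O(\ell^{1-\gamma})}$ time.*

This is weaker than the Exponential Time Hypothesis, which we do not assume. See [BDF+26] on using an assumption of this weaker kind in its place.

Let $\operatorname{vc}(G)$ denote the size of a minimum vertex cover of a graph $G$. Dinur's quasi-linear PCP [Din07], followed by the linear size reductions of Papadimitriou and Yannakakis [PY91], gives the following.

**Fact 4.2** *There are constants $\Delta\ge3$ and $\beta\in(0,1)$, and a polynomial time algorithm, with the following property. Given a 3CNF formula of size $\ell$, it outputs an integer $z$ and a graph $G$ with $\nu\le\ell\log^{O(1)}\ell$ vertices and maximum degree at most $\Delta$. If the formula is satisfiable then $\operatorname{vc}(G)\le z$, and otherwise $\operatorname{vc}(G)>z+\beta\nu$.*

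We also need a standard routing result (see [ACG94]), whose short proof we recall.

**Lemma 4.3** *Place a token on each point of $\{0,\dots,W-1\}^r$, and give the tokens distinct targets in this grid. They can reach their targets in $(2r-1)W$ rounds. In each round a token stays or moves to an adjacent grid point, and after each round all positions are distinct.*

*Proof:* For $r=1$, use odd–even transposition sort. For $r>1$, call the lines parallel to the last axis columns. The bipartite multigraph joining the source column of each token to its target column is $W$-regular, so it splits into $W$ perfect matchings.

Permute each column so that its token from the $i$th matching is at height $i$. At each height, route the tokens to their target columns by induction. Then permute each column again. ∎

### 4.2 Encoding a graph by boxes

Let $G$ have $\nu$ vertices, edge set $E$, and maximum degree at most $\Delta$. Let $k\ge\Delta$ be an integer, let $h=1/(10k)$, and let $\mathbf 1=(1,\dots,1)\in\mathbb{R}^d$. For an integer $j\ge0$ and $a\in\mathbb Z^{d-1}$, define
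$$\pi(j,a)=j\mathbf 1+h\Big(a_1,\dots,a_{d-1},-\sum_ia_i\Big).$$
We say that this point is in *layer* $j$. Its coordinates are multiples of $h$, and their sum is $dj$.

**The points.** Let $W=2d\Delta\lceil(\Delta\nu)^{1/(d-1)}\rceil$. An *anchor* is a point of $\{0,\dots,W-1\}^{d-1}$ whose coordinates are multiples of $2d\Delta$. There are at least $\Delta\nu$ anchors. Give the vertices distinct anchors $a_v$, and give the edges distinct anchors $b_f$.

Create a token for each pair consisting of a vertex $v$ and an incident edge $f$. The tokens of $v$ start at distinct positions $a_v+ie_1$, with $0\le i<\Delta$. The two tokens of $f$ have targets $b_f$ and $b_f+e_1$. Fill the rest of the grid with dummy tokens, apply Lemma 4.3, and discard the dummies.

Let $T=\lceil(2d-3)W/k\rceil+1$. For a token and $0\le j<T$, let $x_j$ be its position after $jk$ rounds, where tokens stay put once the routing has ended. Set $x_T=b_f$ for both tokens of $f$. The token contributes the points $p_j=\pi(j,x_j)$, for $j=0,\dots,T$, to $P$.

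**The boxes.** Write $[p,q]$ for the axis-parallel box with lowest corner $p$ and highest corner $q$. There are two kinds of boxes, each with designated *terminals* in $P$.

- For each token and each $0\le j<T$, there is a *link* $[p_j,p_{j+1}]$, with terminals $p_j$ and $p_{j+1}$. Since $\|x_{j+1}-x_j\|_1\le k$, its sides are in $[0.9,1.1]$.
- For each vertex $v$, there is a unit cube $[q_v-\mathbf 1,q_v]$, where $q_v=\pi(0,a_v)+\Delta h\mathbf 1$. Its terminals are the points $p_0$ of the tokens of $v$.

There are $O(T\nu)=O(\nu^2)$ points and boxes.

**Lemma 4.4** *Each box contains its terminals, and is at distance at least $h$ from every other point of $P$.*

*Proof:* Consider a link $[p_j,p_{j+1}]$ and a point $y\in P$ that is not one of its terminals. If $y$ is in layer at most $j$, then $y-p_j$ is a non-zero vector of $h\mathbb Z^d$ with non-positive coordinate sum. So one of its coordinates is at most $-h$. Otherwise, symmetrically, some coordinate of $y-p_{j+1}$ is at least $h$.

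Now consider the cube of $v$. For a terminal $p$, the coordinates of $q_v-p$ lie in $[0,2\Delta h]\subseteq[0,1]$, so the cube contains $p$.

For any other $y\in P$, it suffices to show that some coordinate of $y-\pi(0,a_v)$ exceeds $\Delta h$, since that coordinate of $y-q_v$ is then at least $h$. If $y$ is in a positive layer, the average coordinate is at least $1>\Delta h$. If $y$ is in layer $0$, it belongs to a token of another vertex, so some coordinate has absolute value at least $(2d-1)\Delta h$. The coordinates sum to zero, so the largest is at least $(2d-1)\Delta h/(d-1)>\Delta h$. ∎

Call a set of boxes *valid* if every point of $P$ is a terminal of one of them.

**Lemma 4.5** *There is a constant $C_1$ for which the following holds whenever $\varepsilon\le\beta/(4\Delta)$ and $(k/\varepsilon)^{d-1}\ge C_1\nu$. If $R$ is a valid set whose size is at most $1+\varepsilon$ times the minimum, then*
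$$\operatorname{vc}(G)\le|R|-T|E|\le\operatorname{vc}(G)+\beta\nu .$$

*Proof:* Every point is a terminal of exactly two boxes. View the boxes as vertices and the points as edges. The resulting graph is $G$ with each edge subdivided by $2T$ new vertices, and the valid sets are its vertex covers.

Subdividing an edge by two vertices increases the vertex cover number by exactly one. So the minimum size of a valid set is $\operatorname{vc}(G)+T|E|\le T\Delta\nu$.

Since $T\le2+2dW/k$, the additive error is at most $(2\varepsilon\Delta+2d\Delta W\varepsilon/k)\nu$. The first term in parentheses is at most $\beta/2$. So is the second when $C_1$ is large enough, because $W=O(\nu^{1/(d-1)})$. ∎

### 4.3 Hardness of expanded cover

It remains to turn the boxes into objects whose expansions cover only their terminals, with $k$ as large as possible. Call such a replacement *faithful*: each new object contains the terminals of its box, and every other point of $P$ is at distance more than $\delta$ times its inradius. After a faithful replacement, the covers, the $\delta$-covers and the valid sets coincide.

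**Lemma 4.6** *There is a constant $\delta_0>0$ such that, for rational $\delta\le\delta_0$, the following faithful replacements can be computed in polynomial time.*

*(i) For rational $\alpha\ge2d$, a replacement by $\alpha$-fat convex polytopes with $O(1)$ vertices, with $k=\Theta(\alpha/\delta)$. For $\alpha=2d$, these are the boxes themselves.*

*(ii) After relocating the points, a replacement by $16\sqrt d$-fat objects, not necessarily convex, with $k^{d-1}=\Theta(\delta^{-d})$.*

*Proof:* (i) Let $\rho=2d/\alpha\le1$ and $k=\lfloor1/(20d\delta\rho)\rfloor$. If $\delta\le1/(20d\Delta)$, then $k\ge\Delta$ and
$$2d\delta\rho\le h\le\rho/(5\Delta).$$
Shrink each box about its center by the factor $\rho$, and take the convex hull of the result and the terminals. This polytope lies in the original box. Its inradius is at least $0.45\rho$, and its circumradius is at most $0.55\sqrt d$, so it is $\alpha$-fat.

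Consider the line through the lowest and highest corners of the box. The shrunken box is within distance $0.55\sqrt d\,\rho$ of this line. The terminals of a link lie on it, and those of a cube are within distance $\sqrt2\,\Delta h\le\rho$ of it. So the inradius of the polytope is at most $d\rho$, and it expands by at most $\delta d\rho<h$. Faithfulness follows from Lemma 4.4.

(ii) Let $u=\lfloor1/\delta\rfloor$ and $k=\lfloor u^{d/(d-1)}/10\rfloor$. For small $\delta$ we have $k\ge\Delta$. A cube $x+[0,1)^d$, with $x\in\mathbb Z^d$, contains points of at most one layer, and hence at most $(10k)^{d-1}\le u^d$ points of $P$. Move these to distinct points of $x+\{0,\dots,u-1\}^d/(4u)$.

Replace each box by the union of its relocated terminals and the cube $x+[1/2,3/4]^d$, where $x+[0,1)^d$ contains the center of the box. This object has inradius $1/8$ and circumradius at most $2\sqrt d$. Every other point of $P$ is at distance at least $1/(4u)>\delta/8$ from it. ∎

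Let $c_0=\min(\delta_0,\beta/(4\Delta))$. Below, the parameters are rational, with $\varepsilon,\delta\le c_0$ and $\alpha\ge2d$.

**Theorem 4.7** *Assume Hypothesis 4.1, and fix $d\ge2$ and $\gamma\in(0,1)$. In each of the following settings, no deterministic algorithm computes a $\delta$-cover of weight at most $(1+\varepsilon)w(\mathrm{opt})$ in $2^{O(\kappa^{1-\gamma})}N^{O(1)}$ time, even for unit weights.*

*(a) Axis-parallel boxes with sides in $[0.9,1.1]$, and $\kappa=1/(\varepsilon\delta)^{d-1}$.*

*(b) Convex $\alpha$-fat polytopes with $O(1)$ vertices, and $\kappa=(\alpha/(\varepsilon\delta))^{d-1}$.*

*(c) Objects that are $16\sqrt d$-fat but not necessarily convex, and $\kappa=1/(\varepsilon^{d-1}\delta^d)$.*

*Each statement remains true if all but one of the parameters in $\kappa$ are fixed. It also remains true if $\varepsilon=\delta$ and $\alpha$ is fixed.*

*Proof:* Given a formula of size $\ell$, compute $G$ and $z$ by Fact 4.2. Choose the free parameters so that $C\nu\le\kappa=O(\nu)$, for a large constant $C$. This is possible under each of the stated restrictions.

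Build the instance using Lemma 4.6: part (i) with $\alpha=2d$ for (a), part (i) for (b), and part (ii) for (c). In every case $(k/\varepsilon)^{d-1}=\Theta(\kappa)$, so Lemma 4.5 applies if $C$ is large enough. The output $R$ of the supposed algorithm then satisfies $|R|-T|E|\le z+\beta\nu$ if and only if the formula is satisfiable.

The instance has $N=O(\nu^2)$, and $\nu\le\ell\log^{O(1)}\ell$. The total time is therefore
$$2^{O(\nu^{1-\gamma})}\ell^{O(1)}=2^{O(\ell^{1-\gamma/2})},$$
contradicting Hypothesis 4.1. ∎

The case $\varepsilon=\delta$ shows that the dependence on the two parameters must be multiplicative. Under Hypothesis 4.1, the exponent $1/(\varepsilon\delta)^{d-1}$ cannot be replaced by $1/\varepsilon^{d-1}+1/\delta^{d-1}$.

## References

- [ACG94] N. Alon, F. R. K. Chung, and R. L. Graham. Routing permutations on graphs via matchings. *SIAM J. Discrete Math.*, 7(3):513–530, 1994.
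- [BCM26] S. Bhore, T. M. Chan, and P. Manurangsi. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160, 2026.
- [BDF+26] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
- [Bro76] E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.*, 17:393–398, 1976.
- [CG14] T. M. Chan and E. Grant. Exact algorithms and APX-hardness results for geometric packing and covering problems. *Comput. Geom.*, 47(2):112–124, 2014.
- [CGKS12] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *Proc. 23rd SODA*, 2012.
- [Cha03] T. M. Chan. Polynomial-time approximation schemes for packing and piercing fat objects. *J. Algorithms*, 46(2):178–189, 2003.
- [CKO26] M. Cáceres, S. Kisfaludi-Bak, and S. Odak. Shifting is optimal under Gap-ETH: A lower bound framework for geometric approximation schemes. arXiv:2607.06069, 2026.
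- [Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.
- [Dud74] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10(3):227–236, 1974.
- [EJS05] T. Erlebach, K. Jansen, and E. Seidel. Polynomial-time approximation schemes for geometric intersection graphs. *SIAM J. Comput.*, 34(6):1302–1323, 2005.
- [Fei98] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45:634–652, 1998.
- [Har11] S. Har-Peled. *Geometric Approximation Algorithms*. Amer. Math. Soc., 2011.
- [HL08] S. Har-Peled and M. Lee. Weighted geometric set cover problems revisited. Manuscript, 2008. Also in *J. Comput. Geom.*, 3(1):65–85, 2012.
- [HM85] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 32:130–136, 1985.
- [KP24] K. Kowalska and M. Pilipczuk. Parameterized and approximation algorithms for coverings points with segments in the plane. arXiv:2402.16466, 2024.
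- [KT59] A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14(2):3–86, 1959.
- [LJ15] J. Li and Y. Jin. A PTAS for the weighted unit disk cover problem. In *Proc. 42nd ICALP*, 2015.
- [Mar07] D. Marx. On the optimality of planar and geometric approximation schemes. In *Proc. 48th FOCS*, 2007.
- [MRR15] N. H. Mustafa, R. Raman, and S. Ray. Quasi-polynomial time approximation scheme for weighted geometric set cover on pseudodisks and halfspaces. *SIAM J. Comput.*, 44:1650–1669, 2015.
- [PY91] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43(3):425–440, 1991.
- [Var10] K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In *Proc. 42nd STOC*, 2010.
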